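# Sharp Limits on Inhomogeneous Pinning in the Polymer Model of Posture Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The pinned polymer model of posture control is analyzed on the infinite line with a pinning strength that depends on height. If the pinning is bounded and nowhere exceeds the critically damped value, the response at the kicked point obeys the same differential equation as for uniform pinning, with a time-dependent strength lying between the extremes of the profile. This threshold cannot be raised. Among nonnegative profiles of this kind with given bounds and given static compliance, two explicit step profiles maximize and minimize the autocorrelation at all lags simultaneously. Without inertia and with white noise, the bounds extend in closed form to unbounded nonnegative profiles, and the only scaling exponents that can be sustained over arbitrarily many decades are $1/4$ and $0$.

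# I. INTRODUCTION

The sway of a standing person has a mean-square displacement $C(\tau)\sim\tau^{2H}$ with $H\approx1/4$ at intermediate lags and $H\approx0$ at long lags [1]. In Ref. [2], Chow and Collins accounted for these regions with a noisy, damped string that is elastically pinned to the upright position. The link between sway and response in this model was later examined experimentally [3]. Chow and Collins observed that the pinning of a real body varies with height and is infinite at the feet. Finding that problem difficult, they replaced the profile by an averaged constant. Here we determine how much can be gained by restoring the profile.

There are three results. The first makes the idea of an averaged pinning strength exact for bounded profiles that are nowhere underdamped (Sec. III). The second gives the extreme values of the autocorrelation over nonnegative profiles of this kind with fixed bounds and compliance (Sec. IV). Both include inertia, and the second also allows the correlated noise of Ref. [2]. The third concerns the limit of no inertia and white noise. It gives a closed-form envelope for arbitrary nonnegative profiles, and the asymptotically least error with which they can imitate a given power law (Sec. V).

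Without inertia, the response is the diagonal heat kernel of a Schrödinger operator $L=-\partial_z^2+\alpha(z)$. Estimates for such kernels are usually given up to constants; see, e.g., Ref. [4]. The closest sharp result that we know is due to Harrell and Stubbe [5]: $\sqrt t\,\mathrm{tr}\,e^{-tL}$ is nonincreasing when $\alpha\ge0$ and the trace is finite. Their theorem has a version in every dimension. Ours is one-dimensional, but it holds at each point separately, bounds the rate from both sides, and extends to the damped wave equation.

The inertia-free case of our first result was suggested by the increasing couplings of random trees due to Luczak and Winkler and developed by later authors [6], since such trees encode Brownian excursions. Those couplings offer another route to that case, but we do not use them. Our starting point is Simon's $A$-amplitude, for which Gesztesy and Simon proved a Bessel-function bound [7]. The new step is a positivity property of the second derivative of the Weyl function with respect to wave number.

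# II. THE MODEL

With the tension absorbed into the unit of length, the polymer obeys

$$\beta\partial_t^2y+\partial_ty=\partial_z^2y-\alpha(z)y+\eta(z,t),\qquad z\in\mathbb R, \tag{2.1}$$

where $\beta\ge0$. It is observed at $z=0$. The noise has covariance $2D\kappa(t-t')\delta(z-z')$, where $\kappa$ is any even probability distribution. White noise corresponds to a point mass. The noise of Ref. [2] is included, because its normalized spectrum is the characteristic function of a difference of two independent gamma variables. Until Sec. V, the profile $\alpha$ is bounded and measurable. Infima and suprema of profiles ignore null sets.

We need some standard Weyl theory [8]. For $\lambda>-\inf\alpha$, let $f$ be the solution of $f''=(\lambda+\alpha)f$ that decays at $+\infty$. Put $m=-f'/f$ and $\psi(z,x)=f(x)/f(z)$. Then

$$\partial_zm=m^2-\lambda-\alpha,\qquad \psi(z,x)=\exp\Big(-\int_z^xm\Big), \tag{2.2}$$

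and $\sqrt{\lambda+\inf\alpha}\le m\le\sqrt{\lambda+\sup\alpha}$. A subscript $+$ will denote a quantity evaluated at $z=0$, and a subscript $-$ the same quantity for the reflected profile $\alpha(-z)$. The Green function at the origin is

$$G(\lambda)=\frac1{m_++m_-}=\int\frac{\rho(du)}{u+\lambda}, \tag{2.3}$$

where $\rho$ is the spectral measure of $L$ there.

The response $g(t)$ at the origin to a unit kick at the origin has Laplace transform $G(\beta p^2+p)$, where $p$ is the Laplace variable. For a uniform profile $\alpha\equiv c$ with $4\beta c\le1$, it is [2]

$$g_c(t)=\frac{e^{-t/2\beta}}{2\sqrt\beta}\,I_0\Big(\frac{t\sqrt{1-4\beta c}}{2\beta}\Big). \tag{2.4}$$

As $\beta\to0$, this tends to the inertia-free response $e^{-ct}/\sqrt{4\pi t}$, locally uniformly in $t>0$.

Whenever correlations are discussed, we assume that $\alpha\ge0$ and that the static compliance $\chi=G(0^+)$ is finite. Let $\phi_u$ solve $\beta\phi''+\phi'+u\phi=0$ with $\phi(0)=1$ and $\phi'(0)=0$; for $\beta=0$, put $\phi_u=e^{-u\tau}$. Summing over modes gives the stationary autocorrelation $S_{\rm w}$ for white noise, and $S$ for general noise:

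$$S_{\rm w}(\tau)=D\int\phi_u(|\tau|)\,\frac{\rho(du)}u,\qquad S=\kappa*S_{\rm w}. \tag{2.5}$$

The transform of $\phi_u/u$ is $p^{-1}[u^{-1}-(u+\beta p^2+p)^{-1}]$. Hence

$$S_{\rm w}(\tau)=D\Big(\chi-\int_0^{|\tau|}g\Big). \tag{2.6}$$

For white noise, the two-point function $C(\tau)=2[S(0)-S(\tau)]$ is therefore $2D\int_0^\tau g$, and the saturation width is $2D\chi$.

Finally, we use two facts about Laplace transforms [9]. A function of $p>0$ is completely monotone exactly when it is the transform of a positive measure on $[0,\infty)$, and this class is closed under products, positive mixtures and finite pointwise limits. If the transforms of positive measures converge for all large $p$, then the measures converge vaguely.

# III. RESPONSE OF THE INHOMOGENEOUS POLYMER

In this section we derive a differential equation for $g$. We assume $\beta>0$ and $4\beta\alpha(z)\le1$. Negative, destabilizing values of $\alpha$ are allowed.

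Measure time in units of $2\beta$ and length in units of $2\sqrt\beta$, and set

$$s=1+2\beta p,\qquad q=1-4\beta\alpha .$$

Then $0\le q\le Q$ for some $Q>0$, and Eq. (2.2) becomes

$$\partial_zm=m^2-s^2+q. \tag{3.1}$$

Until we return to the original units, transforms are taken with respect to $s$, and $*$ denotes convolution in time.

We first construct $m$ in the time domain, following Ref. [7]. Consider the equation

$$a(z,t)=\tfrac12q(z+t/2)+\int_0^{t/2}(a*a)(z+x,t-2x)\,dx. \tag{3.2}$$

For $q\equiv Q$, it is solved by $\sqrt Q\,I_1(\sqrt Q\,t)/t$, whose transform is $s-\sqrt{s^2-Q}$. For general $q$, iteration from zero gives an increasing sequence bounded by this function. The limit $a\ge0$ solves Eq. (3.2), and $a(z,t)$ depends only on the values of $q$ in $[z,z+t/2]$. Uniformly in $z$,

$$a(z,t)=\tfrac12q(z+t/2)+O(t^2). \tag{3.3}$$

For $s>\sqrt Q$, the transform $r$ of $a$ satisfies $r(z)=\int_0^\infty e^{-2sx}(q+r^2)(z+x)\,dx$. Thus $s-r$ solves Eq. (3.1). It is at least $\sqrt{s^2-Q}$, so it belongs to the decaying solution. It follows that

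$$m=s-r,\qquad \psi(z,x)=e^{-s(x-z)}\exp\Big(\int_z^xr\Big),\qquad 2G=\frac1{s-(r_++r_-)/2}. \tag{3.4}$$

Expansion in powers of $r$ shows that $G$, and $\psi(z,x)$ for $x\ge z$, are transforms of positive measures.

Let $R$ be the function with transform $2G$, and let $\bar a=(a_++a_-)/2$. Then $R(0)=1$, $R'=\bar a*R$ and $R''=\bar a+\bar a*R'$. In particular $R\ge1$, and $R'$ is nonnegative and locally Lipschitz. In the original units,

$$g(t)=\frac{e^{-t/2\beta}}{2\sqrt\beta}\,R(t/2\beta). \tag{3.5}$$

We now come to the main step. Fix a constant $b>\sup q$, take $s$ large, and put $k=\sqrt{s^2-b}$. Subscripts $k$ and $s$ denote derivatives. Since $\partial_k=(k/s)\partial_s$,

$$\hat h:=m_{kk}=\Big(1-\frac b{s^2}\Big)m_{ss}+\frac b{s^3}\,m_s .$$

This is the transform of

$$h(z,t)=t^2\Big[\frac b2-a(z,t)\Big]+\frac b2\int_0^tu(t^2-u^2)\,a(z,u)\,du. \tag{3.6}$$

We claim that $h\ge0$. By Eq. (3.3), $h=\frac12t^2[b-q(z+t/2)]+O(t^4)$. The claim therefore holds for $t\le t_0$, with some $t_0>0$ independent of $z$.

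To reach later times, write Eq. (3.1) as $\partial_zm=m^2-k^2+q-b$ and differentiate three times in $k$. Both $k^2$ and the profile drop out:

$$\partial_zm_{kkk}=2m\,m_{kkk}+6m_k\,m_{kk}.$$

Multiplication by $s/k$ gives $\partial_z\hat h_s=2m\hat h_s+6m_s\hat h$. Since $\hat h_s$ is bounded in $z$ and $\psi$ decays exponentially, this integrates to

$$-\hat h_s(z)=6\int_z^\infty\psi(z,x)^2\,m_s(x)\,\hat h(x)\,dx. \tag{3.7}$$

Here $m_s=1-r_s$ is the transform of $\delta(t)+ta$. By Eq. (3.4), $\psi(z,x)^2m_s(x)$ is thus the transform of a positive measure $M_{z,x}$, consisting of a unit atom at $2(x-z)$ and a density supported at later times. On any interval $[0,T]$, this density is bounded uniformly in $z$ and $x$, because $a$ is bounded there and only $x-z\le T/2$ contributes. Also, $|h|$ grows at most exponentially in $t$, uniformly in $z$. We may therefore invert Eq. (3.7). For every $z$ and almost every $t$,

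$$t\,h(z,t)=6\int_z^{z+t/2}\big(M_{z,x}*h(x,\cdot)\big)(t)\,dx. \tag{3.8}$$

Let $N(t)$ be the essential supremum of $\max(-h,0)$ on $\mathbb R\times[0,t]$. It is finite and nondecreasing, and it vanishes for $t\le t_0$. For each $z$ and almost every $t\le T$, Eq. (3.8) and Fubini's theorem give

$$-t\,h(z,t)\le6\int_0^{t/2}\Big[N(t-2x)+K\int_0^tN\Big]dx\le K'\int_0^tN,$$

with constants $K,K'$ independent of $z$ and $t$. Hence $N(t)\le(K'/t_0)\int_0^tN$ on $[0,T]$, and Gronwall's inequality gives $N=0$. Since $T$ is arbitrary, Eq. (3.8) shows that $h(z,\cdot)\ge0$ almost everywhere, for every $z$. This proves the claim.

Next we transfer this sign to $R$. The function $\hat\jmath=m/s-k^2m_s/s^2$ is the transform of

$$j(t)=bt-ta(t)-\int_0^ta+b\int_0^t(t-u)\,u\,a(u)\,du,$$

which is $O(t)$ at small times. Since $s\hat\jmath=m-km_k$, we have $\partial_s(s\hat\jmath)=-s\hat h$. In the time domain this reads

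$$t\,j(t)=h(t)+\int_0^tj. \tag{3.9}$$

The function $t^{-1}\int_0^tj$ thus starts from zero and has derivative $h/t^2\ge0$. It is therefore nonnegative, and Eq. (3.9) gives $j\ge0$.

The transform of $btR-(tR')'$ is $2(k^2G_s+sG)$. By Eq. (2.3), this equals $\frac12(2sG)^2(\hat\jmath_++\hat\jmath_-)$. Since $2sG$ is the transform of $\delta+R'$,

$$btR-(tR')'=\tfrac12\,(\delta+R')*(\delta+R')*(j_++j_-)\ \ge0. \tag{3.10}$$

If instead $b<\inf q$, then $h\le0$ at small times. Equations (3.8)–(3.10) are linear in $h$ and $j$, so the same argument gives the reverse inequality. Letting $b$ approach the extremes of $q$, we find that

$$\bar q(t):=\frac{(tR')'}{tR}\in[\inf q,\ \sup q] \tag{3.11}$$

for almost every $t$.

On $[0,T]$, the function $R$ is unchanged if $q$ is modified outside $[-T/2,T/2]$. Replace $q$ there by a constant lying between its extremes inside, and let $T$ decrease to $t$ through rational values. This shows that, for almost every $t$, the extremes in Eq. (3.11) may be taken over $|z|\le t/2$.

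For $b\ge0$, the uniform solution $R_b=I_0(\sqrt b\,t)$ satisfies $(tR_b')'=btR_b$. Consequently,

$$\big[t(R_bR'-R_b'R)\big]'=t\,(\bar q-b)\,RR_b. \tag{3.12}$$

The bracket vanishes at $t=0$. So $R/R_b$ is nonincreasing when $q\le b$, and nondecreasing when $q\ge b$.

It remains to treat $\beta=0$. We return to the original units and let $\beta\to0$ with $\alpha$ fixed. The transforms $G(\beta p^2+p)$ converge to $G(p)$, so the positive responses converge vaguely to the heat kernel. The monotone ratios $g/g_c$ then converge as distributions on $t>0$, and their limits are monotone. The heat kernel is smooth and positive, so $-g'/g-1/(2t)$ lies between $\inf\alpha$ and $\sup\alpha$.

Substituting Eq. (3.5) into Eq. (3.11), we have proved the following.

**Theorem 1.** *Let $\beta\ge0$, and let $\alpha$ be bounded and measurable with $4\beta\alpha\le1$. Then $g>0$ and, for almost every $t>0$,*

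$$\beta g''+\Big(1+\frac\beta t\Big)g'+\Big(\bar\alpha(t)+\frac1{2t}\Big)g=0,\qquad \inf\alpha\le\bar\alpha(t)\le\sup\alpha. \tag{3.13}$$

*The extremes are taken over $|z|\le t/(2\sqrt\beta)$, which is the whole line if $\beta=0$. For any constant $c$ with $4\beta c\le1$, the ratio $g/g_c$ is nonincreasing if $\alpha\ge c$ everywhere, and nondecreasing if $\alpha\le c$ everywhere.*

The uniform response (2.4) satisfies Eq. (3.13) with $\bar\alpha\equiv c$. The whole effect of inhomogeneity is thus to let this one coefficient vary in time. It stays within the range of pinning strengths from which an echo has had time to return.

For white noise, the local scaling exponent is

$$H(\tau)=\frac{\tau C'(\tau)}{2C(\tau)}=\frac{\tau g(\tau)}{2\int_0^\tau g}.$$

If $g/g_c$ is nonincreasing, then $\int_0^\tau g\ge[g(\tau)/g_c(\tau)]\int_0^\tau g_c$, so $H$ is at most its value for uniform pinning $c$. Take $c=0$ and use $\int_0^te^{-u}I_0(u)\,du=te^{-t}[I_0(t)+I_1(t)]$. For $\beta>0$ and $0\le4\beta\alpha\le1$, we obtain

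$$H(\tau)\le\frac{I_0(\tau/2\beta)}{2\,[I_0(\tau/2\beta)+I_1(\tau/2\beta)]}. \tag{3.14}$$

Weak uniform pinning approaches equality. The bound tends to $1/4$ for $\tau\gg\beta$.

The threshold $4\beta\alpha\le1$ in Theorem 1 cannot be raised. For any $w>0$, take $4\beta\alpha=1$ on $z<0$ and $4\beta\alpha=1+w^2$ on $z>0$. In reduced units, $2G=2/(s+\sqrt{s^2+w^2})$, so that

$$R(t)=\frac{2J_1(wt)}{wt},\qquad \bar q=-w^2-\frac{2R'}{tR}.$$

The zeros of $R$ are simple. At each of them $g$ changes sign, and $\bar\alpha$ is unbounded above and below.

# IV. EXTREMAL PINNING PROFILES

We now fix the compliance and look for the profiles with the fastest and slowest decay of correlations. Let $\beta\ge0$ and

$$0\le\alpha_1\le\alpha(z)\le\alpha_2,\qquad \alpha_1<\alpha_2,\qquad 4\beta\alpha_2\le1. \tag{4.1}$$

There are two natural candidates. A *belt* equals $\alpha_2$ for $|z|<\ell$ and $\alpha_1$ elsewhere. A *gap* equals $\alpha_1$ for $|z|<\ell$ and $\alpha_2$ elsewhere. We allow $0\le\ell\le\infty$.

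We regard $m$, $\psi$ and $G$ as functions of $p>0$ through $\lambda=\beta p^2+p$. Values at $p=0$ are understood as monotone limits. By Eq. (3.4) with $Q=1$, both $G$ and $\psi(z,x)$, $x\ge z$, are completely monotone in $p$. This remains true in the limit $\beta=0$.

Write $f\preceq\tilde f$ when $(\tilde f-f)/p$ is completely monotone. For nonnegative random variables $U\le U'$,

$$\mathbb E\,e^{-pU'}\preceq\mathbb E\,e^{-pU}, \tag{4.2}$$

because the difference divided by $p$ is the transform of $\mathbb P(U\le t)-\mathbb P(U'\le t)$.

We first compare two profiles on the half-line $z>0$, using a single-crossing argument of the classical kind [10]. Subtracting their Riccati equations and integrating gives

$$m_+-\tilde m_+=\int_0^\infty(\alpha-\tilde\alpha)(x)\,\psi(0,x)\,\tilde\psi(0,x)\,dx. \tag{4.3}$$

Write $\psi(0,x)\tilde\psi(0,x)=W(x)\,\mathbb E\,e^{-pU_x}$, where $W(x)>0$ is the value at $p=0$. For $x'>x$, we have $\psi(0,x')=\psi(0,x)\psi(x,x')$, and likewise for $\tilde\psi$. So $U_{x'}$ is distributed as $U_x$ plus an independent nonnegative variable.

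Suppose that $\alpha\ge\tilde\alpha$ on $(0,\ell)$ and $\alpha\le\tilde\alpha$ on $(\ell,\infty)$, with $0<\ell<\infty$. Suppose also that $m_+=\tilde m_+$ at $p=0$. Monotone convergence on each of the two intervals gives $\int(\alpha-\tilde\alpha)W=0$, with absolute convergence. Therefore

$$m_+-\tilde m_+=\int_0^\infty(\alpha-\tilde\alpha)\,W\,\big[\mathbb E\,e^{-pU_x}-\mathbb E\,e^{-pU_\ell}\big]\,dx\ \succeq0. \tag{4.4}$$

The last step follows from Eq. (4.2), since the bracket is $\succeq0$ for $x<\ell$ and $\preceq0$ for $x>\ell$. If $\ell=0$ or $\ell=\infty$, Eq. (4.3) at $p=0$ forces the profiles to agree almost everywhere, and the conclusion is trivial.

Next we must decide how the pinning is shared between the two sides. Consider the step profile equal to $A$ on $(0,\ell)$ and $B$ beyond, where $\{A,B\}=\{\alpha_1,\alpha_2\}$. Let $n_\ell(p)$ be its value of $m_+$. By translation, its Weyl function at $x\le\ell$ is $n_{\ell-x}$. Hence $\partial_\ell n_\ell=\lambda+A-n_\ell^2$ with $n_0=\sqrt{\lambda+B}$. Writing $k_A=\sqrt{\lambda+A}$ and $k_B=\sqrt{\lambda+B}$, we get

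$$n_\ell=k_A\,\frac{k_B+k_A\tanh k_A\ell}{k_A+k_B\tanh k_A\ell},\qquad \partial_\ell n_\ell=(A-B)\exp\Big(-2\int_0^\ell n_x\,dx\Big). \tag{4.5}$$

The static value $\mu=n_\ell(0)$ obeys $\partial_\ell\mu=A-\mu^2$. It moves strictly monotonically from $\sqrt B$ to $\sqrt A$ as $\ell$ goes from $0$ to $\infty$. We may therefore use $\mu$ as the parameter and write $n[\mu]$. By Eq. (4.5),

$$n'[\mu]=\exp\Big(-2\int_0^\ell[n_x(p)-n_x(0)]\,dx\Big). \tag{4.6}$$

For $\ell'>\ell\ge0$, the factor $\exp(-\int_\ell^{\ell'}n_x\,dx)$ equals $\psi(0,\ell'-\ell)$ for the step at $\ell'$, and so is completely monotone. The right side of Eq. (4.6) is thus the transform of a random variable that gains an independent nonnegative summand when $\ell$ increases. By Eq. (4.2), it decreases with $\ell$ in the order $\preceq$.

For a belt, $\mu$ increases with $\ell$. For $d\ge0$, it follows that

$$2n[\mu]-n[\mu-d]-n[\mu+d]=\int_0^d\big(n'[\mu-v]-n'[\mu+v]\big)\,dv\ \succeq0. \tag{4.7}$$

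For a gap, $\mu$ decreases with $\ell$ and the order is reversed. The endpoints of the range of $\mu$ are included by continuity.

Now take any profile satisfying Eq. (4.1). Let $\mu_\pm\in[\sqrt{\alpha_1},\sqrt{\alpha_2}]$ be the values of $m_\pm$ at $p=0$. Their mean is $\mu=1/(2\chi)$. On each half-line, the pairs (belt, $\alpha$) and ($\alpha$, gap) have the sign pattern needed in Eq. (4.4). Hence

$$n_{\rm gap}[\mu_\pm]\preceq m_\pm\preceq n_{\rm belt}[\mu_\pm].$$

Adding the two sides and applying Eq. (4.7) and its counterpart for gaps, we obtain

$$2n_{\rm gap}[\mu]\preceq m_++m_-\preceq2n_{\rm belt}[\mu]. \tag{4.8}$$

The outer terms are $1/G$ for the unique gap and the unique belt with compliance $\chi$.

Finally, $G-\tilde G=G\tilde G\,(1/\tilde G-1/G)$, and $G\tilde G$ is completely monotone. So Eq. (4.8) implies $G_{\rm belt}\preceq G\preceq G_{\rm gap}$. Since $G/p$ is the transform of the continuous function $\int_0^\tau g$, these integrals are ordered in the same way at every $\tau$. Equation (2.6) and convolution with $\kappa$ complete the proof of the following.

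**Theorem 2.** *Let $\alpha$ satisfy Eq. (4.1) and have finite compliance $\chi$. There is exactly one belt and exactly one gap with this compliance. For every even probability distribution $\kappa$ and every lag $\tau$,*

$$S_{\rm gap}(\tau)\le S(\tau)\le S_{\rm belt}(\tau). \tag{4.9}$$

*For white noise, this is equivalent to $C_{\rm belt}(\tau)\le C(\tau)\le C_{\rm gap}(\tau)$.*

The belt and the gap are themselves admissible, so neither bound can be improved at any lag. Their widths depend only on $\alpha_1$, $\alpha_2$ and $\chi$. At a given compliance, the sway is thus most persistent when the pinning is concentrated at the observed point, and least persistent when it is kept as far away as possible.

# V. SATURATION AND SCALING EXPONENTS

We now take $\beta=0$ and white noise. This is the limit that describes the diffusive and saturated regions of Ref. [2]. No upper bound on the pinning is then needed.

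We admit every measurable $\alpha:\mathbb R\to[0,\infty]$, so that the feet may be clamped by setting $\alpha=\infty$ on a half-line. The response is defined as the limit of the responses for the truncations $\min(\alpha,M)$, which decrease with $M$ by the Feynman–Kac formula. The limit is completely monotone in $t$, and $g=\int e^{-ut}\rho(du)$ defines $\rho$. We call the profile *admissible* if $0<\chi<\infty$, and set

$$\alpha_*=\frac1{4\chi^2},\qquad x=\alpha_*\tau,\qquad F(x)=\frac{C(\tau)}{C(\infty)}. \tag{5.1}$$

Thus $\alpha_*$ is the uniform pinning strength with the same saturation width. For a uniform profile, $F(x)=\operatorname{erf}\sqrt x$.

For a bounded admissible profile, apply Theorem 2 with $\alpha_1=0$, and let $\alpha_2\to\infty$ at fixed $\mu=\sqrt{\alpha_*}$. For the belt, $\mu=\sqrt{\alpha_2}\tanh(\ell\sqrt{\alpha_2})$, and Eq. (4.5) gives $n\to\sqrt p+\mu$. For the gap, $1/\mu=\ell+\alpha_2^{-1/2}$, and $n\to\sqrt p\coth(\sqrt p/\mu)$. The transform of $C/C(\infty)$ is $\mu/(pn)$. Inverting the two limits gives

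$$F_-(x)=1-e^x\operatorname{erfc}\sqrt x,\qquad F_+(x)=1-\frac8{\pi^2}\sum_{i=1,3,5,\dots}\frac{e^{-i^2\pi^2x/4}}{i^2}. \tag{5.2}$$

These describe a single spring at the observed point and a pair of clamps at $z=\pm1/\mu$, respectively. We conclude that $F_-\le F\le F_+$.

For an unbounded admissible profile, the truncations are not almost everywhere zero. Equation (4.3) with $\tilde\alpha=0$ shows that they have finite compliance. Dominated convergence then extends the bounds to the profile itself. Theorem 1 also passes to the limit, so $\sqrt{4\pi t}\,g$ is nonincreasing and at most $1$. It follows that

$$F(x)/\sqrt x\ \text{ is nonincreasing},\qquad F(x)\le\min\big(2\sqrt{x/\pi},\,1\big). \tag{5.3}$$

These bounds determine how well a power law can be imitated. For $\Lambda>1$, define the least misfit over a window of ratio $\Lambda$ by

$$\Delta_H(\Lambda)=\inf\ \frac{\max_{\tau_1\le\tau\le\Lambda\tau_1}C(\tau)/\tau^{2H}}{\min_{\tau_1\le\tau\le\Lambda\tau_1}C(\tau)/\tau^{2H}}. \tag{5.4}$$

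The infimum is over all admissible profiles and all $\tau_1>0$.

For $H\ge1/4$, Eq. (5.3) gives $C(\Lambda\tau_1)\le\sqrt\Lambda\,C(\tau_1)$, so the misfit is at least $\Lambda^{2H-1/2}$. A uniform profile approaches this value as $\tau_1\to0$. For $H=0$, the misfit tends to $1$ as $\tau_1\to\infty$.

For $0<H<1/4$, put $\theta=2H$ and $f(x)=x^{-\theta}F(x)$, and let the window be $[x_1,\Lambda x_1]$. We have $F_-\sim2\sqrt{x/\pi}$ at zero and $F_-\to1$ at infinity. So $x^{-\theta}F_-(x)$ attains its maximum $f_0$ at some point $x_0$.

Suppose first that the window contains $x_0$. Then $\max f\ge f_0$. The minimum of $f$ is at most the geometric mean of its endpoint values, taken with weights $2\theta$ and $1-2\theta$. By Eq. (5.3),

$$\min f\le\Big(\frac{2x_1^{1/2-\theta}}{\sqrt\pi}\Big)^{2\theta}(\Lambda x_1)^{-\theta(1-2\theta)}=\Big(\frac4\pi\Big)^\theta\Lambda^{-\theta(1-2\theta)}. \tag{5.5}$$

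If the window lies to the left of $x_0$, then $F\ge F_-(x_0)\sqrt{x/x_0}$ on it, and the misfit is at least a constant times $\Lambda^{1/2-\theta}$. If it lies to the right, the misfit is at least $F_-(x_0)\Lambda^\theta$. The constants do not depend on the profile, and both exponents exceed $\theta(1-2\theta)$. These windows are therefore worse for large $\Lambda$.

To see that the resulting lower bound is asymptotically attained, take $F=F_-$ and $x_1=(\pi/4)\Lambda^{-2\theta}$. As $\Lambda\to\infty$, the endpoints tend to $0$ and $\infty$, and the maximum of $f$ is $f_0$. The function $f$ is positive and continuous, and is asymptotic to an increasing power at zero and a decreasing power at infinity. Its minimum on the window is thus asymptotic to its endpoint values, both of which are asymptotic to the right side of Eq. (5.5). Finally, belts approximate $F_-$ uniformly on each fixed window, because the functions are monotone and their limit is continuous. We have proved the following.

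**Theorem 3.** *Let $\beta=0$ and let the noise be white. Every admissible profile satisfies $H(\tau)\le1/4$ and*

$$F_-(\alpha_*\tau)\le\frac{C(\tau)}{C(\infty)}\le F_+(\alpha_*\tau) \tag{5.6}$$

*for all $\tau>0$. Neither bound in Eq. (5.6) can be improved at any lag. Moreover, $\Delta_0(\Lambda)=1$, and $\Delta_H(\Lambda)=\Lambda^{2H-1/2}$ for $H\ge1/4$. For $0<H<1/4$, as $\Lambda\to\infty$,*

$$\Delta_H(\Lambda)=(1+o(1))\Big(\frac\pi4\Big)^{2H}\Big[\max_{x>0}\frac{F_-(x)}{x^{2H}}\Big]\,\Lambda^{2H(1-4H)}. \tag{5.7}$$

*In particular, among exponents $H\ge0$, the least misfit stays bounded only for $H=0$ and $H=1/4$.*

The envelope (5.6) persists, up to an explicit error, when inertia and noise correlations are restored. This holds for every admissible profile, including those with clamps, with $S$ given by Eq. (2.5).

To prove this, let $\beta>0$. The energy $\beta\phi_u'^2+u\phi_u^2$ is nonincreasing, so $|\phi_u|\le1$. The equation $\beta\phi_u''+\phi_u'=-u\phi_u$ then gives $|\phi_u'|\le u$. The function $v=\phi_u+\beta\phi_u'$ satisfies $v'=-uv+\beta u\phi_u'$ with $v(0)=1$, so $|v-e^{-u\tau}|\le\beta u$. Hence

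$$|\phi_u-e^{-u\tau}|\le2\min(\beta u,1)\le\frac{4\beta u}{1+\beta u}.$$

By Eqs. (2.3) and (2.5), inertia changes $S_{\rm w}$ by at most $4DG(1/\beta)\le2D\sqrt\beta$. The inertia-free $S_{\rm w}$ changes by at most $D\sqrt{|t|/\pi}$ under a shift by $t$, since $g\le1/\sqrt{4\pi t}$. Convolving with $\kappa$ and writing $\tau_\kappa=\int|t|\,\kappa(dt)$, we obtain for all $\tau\ge0$

$$\Big|\frac{S(\tau)}{D\chi}-\big[1-F(\alpha_*\tau)\big]\Big|\le4\sqrt{\alpha_*\beta}+2\sqrt{\alpha_*\tau_\kappa/\pi}. \tag{5.8}$$

Here $F$ is the function (5.1) for the same profile without inertia and with white noise.

# VI. DISCUSSION

Replacing a constant pinning strength by an arbitrary nonnegative function adds little flexibility to the model. In the setting of Theorem 3, with the noise amplitude and saturation width fixed, the times needed to reach a given fraction of that width are as follows. They are rounded and given in units of $1/\alpha_*$.

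| Fraction of saturation width | Lower limit | Uniform pinning | Upper limit |
|---|---|---|---|
| 50% | 0.20 | 0.23 | 0.59 |
| 90% | 0.85 | 1.35 | 31 |

The time to half saturation is thus fixed to within a factor of about three, whatever the profile. Inhomogeneity mainly affects the final approach to saturation, which it can prolong considerably but shorten only a little. It cannot create a new scaling exponent that persists over arbitrarily many decades.

For the values fitted in Ref. [2], $\beta\approx0.5$ s and $\alpha\approx0.1$ s$^{-1}$, Theorems 1 and 2 cover every profile between zero and five times the fitted strength. The error in Eq. (5.8) is not small at these values, so that estimate is useful only for better separated time scales. Likewise, the exponent in Eq. (5.7) is at most $1/8$, so the theorem does not exclude an apparent exponent below $1/4$ over the short window of a typical recording.

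Theorem 1 can be tested without knowing the profile or the noise. Once $\beta$ is known, the measured response divided by $e^{-t/2\beta}I_0(t/2\beta)$ must never increase. An increase would rule out every profile with $0\le4\beta\alpha\le1$ at once.

Our bounds on exponents are proved only for white noise. Throughout, the tension, friction, inertia and noise amplitude are uniform, and there is no free end. The last condition matters: a free end at distance $d$ on an unpinned, inertia-free polymer gives $\sqrt{4\pi t}\,g=1+e^{-d^2/t}$, which increases. Other exponents can also be obtained by changing the network of elastic couplings [11]. In the setting of Theorem 3, a sustained exponent other than $0$ or $1/4$ therefore requires a change to the model beyond a redistribution of nonnegative pinning.
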